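\documentclass[12pt,letterpaper]{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lap}{\mathsf{Lap}}

\begin{document}
\title{Efficient Private Estimators with the Least Possible Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A differentially private estimator can be efficient and asymptotically
unbiased. For a normal mean, it is known that it cannot be exactly
unbiased, even on a bounded parameter space.

We determine how small the bias can be. With $n$ samples and
$\eps$-differential privacy, the least bias of an efficient estimator of a
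normal mean is $\exp(-e^{(1+o(1))n\eps})$. For Cauchy or logistic location
it is triply exponentially small, and for Laplace location it is zero. These
are cases of one formula, valid for regular location families whose
characteristic function $\varphi$ has nonincreasing modulus. In such a
family, an exactly unbiased private estimator exists if and only if
$\int_1^\infty\omega^{-2}\ln(1/|\varphi(\omega)|)\,d\omega<\infty$, and then an
efficient one exists too. We also find the least bias for Poisson,
geometric and exponential means.
\end{abstract}

\section{Introduction}

Protecting privacy distorts an estimate in two ways. Random perturbation
adds variance, and limiting the influence of each record adds bias. When
independent releases are averaged, the first effect shrinks and the second
remains.

Smith~\cite{Smith08} showed that, in well-behaved parametric models,
differential privacy~\cite{DMNS06} costs nothing in asymptotic variance.
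His estimator averages maximum likelihood estimates computed on blocks of
the data, following the sample-and-aggregate method~\cite{NRS07}. It relies
on a bias correction within each block, which leaves a bias of
$O((n\eps)^{-3/5})$.

This paper asks how far bias correction can be taken: \emph{what is the
least bias of an efficient, $\eps$-differentially private estimator?} Many
parameters, such as the log-odds of a coin, have no unbiased estimator even
without privacy. We therefore study location parameters and means of
exponential families. For these, efficient unbiased estimators exist, so any
unavoidable bias is due to privacy.

\paragraph{Privacy and Bias}
Efficient private estimators usually clip either the observations or the
block estimates~\cite{Smith11,KV18}. For example, one can clip normal data
at $\pm r$ and add Laplace noise to the mean. Efficiency then requires
$r=o(\eps\sqrt n)$, which leaves a bias of $\exp(-o(n\eps^2))$. Evans
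\emph{et al.}~\cite{EKST23} correct approximately for clipping, and
Covington \emph{et al.}~\cite{CHHK21} arrange that it rarely occurs. Nikolov
and Tang~\cite{NT24} study optimal unbiased mechanisms for bounded data,
where no clipping is needed.

The closest work is that of Kamath \emph{et al.}~\cite{KMRSSU23}. They prove
a tradeoff between bias, variance and privacy over nonparametric classes
defined by moments, and they give an unbiased estimator for symmetric
distributions under the weaker notion of $(\eps,\delta)$-privacy. Under
$\eps$-privacy, they show that exact unbiasedness is impossible for the
normal mean and for other exponential families. Their reason is that the
expectation of a private estimator is a bounded analytic function of
$\theta$, so it cannot equal $\theta$ on an interval. This argument does not
say how large the bias must be, and it does not apply to models that are
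not analytic.

\paragraph{Our Contribution}
We give upper and lower bounds on the bias which match to leading order in
the topmost exponent. The table lists some cases, with
$\mathcal E=e^{(1/2+o(1))n\eps}$. Each entry is attained by an efficient
estimator, and no private estimator with bounded mean squared error does
better.

\begin{center}
\begin{tabular}{ll}
Model & Least bias\\ \hline
Poisson, geometric or exponential mean & $\exp(-\mathcal E)$\\
Normal location & $\exp(-\mathcal E^2)$\\
Symmetric stable location, index $1<\alpha<2$
 & $\exp(-\mathcal E^{\alpha/(\alpha-1)})$\\
Cauchy, Student or logistic location & $\exp(-\exp(\mathcal E))$\\
Laplace location; symmetric stable location, $\alpha<1$ & $0$
\end{tabular}
\end{center}

In a location family the answer is set by the smoothness of the density.
Heavy tails, which make clipping costly, are no obstacle: Cauchy data allow
far less bias than normal data. The last row shows that $\eps$-privacy,
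efficiency and exact unbiasedness can hold together for unbounded data. Our
estimators use exact knowledge of the model and exact real arithmetic, and
we make no claim about their running time.

\section{Definitions}

The data $X=(X_1,\dots,X_n)$ are i.i.d.\ from $f(\cdot;\theta)$, where
$\theta$ lies in a compact interval $\Theta$ of length $\Lambda>0$. An
estimator $T$ is a randomized, real-valued function of the data. Its values
need not lie in $\Theta$.

\paragraph{Differential Privacy}
Two data sets are \emph{neighbors} if they differ in one entry.

\begin{definition}[\cite{DMNS06}]
$T$ is \emph{$\eps$-differentially private} if
$\Pr(T(x)\in\mathcal S)\le e^\eps\Pr(T(x')\in\mathcal S)$ for all neighbors
$x,x'$ and all measurable $\mathcal S$.
\end{definition}

A statistic has \emph{sensitivity} $\Delta$ if its values on neighbors
differ by at most $\Delta$. Adding $\Lap(\Delta/\eps)$ to it gives an
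$\eps$-differentially private release, where $\Lap(\lambda)$ is the Laplace
distribution with mean $0$ and variance $2\lambda^2$. Privacy parameters add
when independently randomized releases are combined~\cite{DMNS06}.

\paragraph{Efficiency and Bias}
Write
\[
J_T(\theta)=\E_\theta(T-\theta)^2,\qquad
b(T)=\sup_{\theta\in\Theta}|\E_\theta T-\theta|.
\]
As in~\cite{Smith08}, $T$ is \emph{efficient} if
$J_T(\theta)\le(1+o(1))/(nI(\theta))$ on $\Theta$, where $I(\theta)$ is the
Fisher information. Our estimators satisfy this uniformly in $\theta$.

\paragraph{Location Families}
In a location family, $X_i=\theta+\xi_i$, where the $\xi_i$ have a known
density $f$. We take $\Theta=[0,\Lambda]$. We always assume that $f$ is
absolutely continuous, that $I=\int (f')^2/f<\infty$, and that
$\E|\xi_1|^\delta<\infty$ for some $\delta\in(0,1]$. Under these conditions
the following holds.

\begin{lemma}[Port and Stone~\cite{PS74}]\label{lem:pitman}
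For all large $t$, the Pitman estimator $\hat\theta_t$ based on $t$
observations is well defined and unbiased. The law of
$\hat\theta_t-\theta$ does not depend on $\theta$, and
$t\Var(\hat\theta_t)\to1/I$.
\end{lemma}

Let $\varphi(\omega)=\E e^{i\omega\xi_1}$. For integers $j\ge1$ and for
$K\in\mathbb N\cup\{\infty\}$, define
\[
\rho_j=\min\{\omega>0:\ |\varphi(\omega)|\le e^{-j}\},\qquad
S(K)=\sum_{j=1}^K\frac1{\rho_j}.
\]
The $\rho_j$ exist by the Riemann--Lebesgue lemma, and they increase with
$j$. The smoother $f$ is, the faster $S$ grows.

We call the family \emph{monotone} if $|\varphi|$ is nonincreasing on
$[0,\infty)$. Every scale mixture of centered normals is monotone, and this
covers all the location families in the table. In a monotone family,
writing $1/\rho_j=\int_{\rho_j}^\infty\omega^{-2}d\omega$ gives
\begin{equation}\label{eq:logint}
S(\infty)=\int_0^\infty
\big\lfloor\ln(1/|\varphi(\omega)|)\big\rfloor\,\omega^{-2}\,d\omega .
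\end{equation}

\section{A Private, Efficient Estimator with Minimal Bias}

Our main result is the following, in which $e^{-\infty}=0$.

\begin{theorem}\label{thm:main}
Fix a location family, and let $\eps=\eps_n\le1$ satisfy
$\eps\sqrt n\to\infty$.
\begin{enumerate}
\item[(a)] There are numbers $R=e^{(1/2-o(1))n\eps}$ and an efficient,
$\eps$-differentially private estimator $T^*$ such that, for all large $n$
and all $K\in\mathbb N\cup\{\infty\}$,
\[
S(K)\le R\quad\Longrightarrow\quad b(T^*)\le e^{-K}.
\]
\item[(b)] Suppose the family is monotone. There is a constant
$C=C(f,\Lambda)$ such that every $\eps$-differentially private $T$ with
$J_T(\theta)\le1$ for some $\theta\in\Theta$ satisfies
\[
b(T)\le e^{-K}\quad\Longrightarrow\quad S(K)\le Cn^3e^{n\eps/2}.
\]
\end{enumerate}
\end{theorem}

Since $n^3=e^{o(n\eps)}$, the two parts match. For a stable law of index
$\alpha$ we have $\rho_j\asymp j^{1/\alpha}$. Thus
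$S(K)\asymp K^{1-1/\alpha}$ if $1<\alpha\le2$, and $S(\infty)<\infty$ if
$\alpha<1$. For the Cauchy, Student and logistic laws, $\rho_j\asymp j$ and
$S(K)\asymp\ln K$. For the Laplace law, $\rho_j\asymp e^{j/2}$. This gives
the location rows of the table. Moreover, $S(K)\le K/\rho_1$ always, so
doubly exponentially small bias is attainable whether or not the family is
monotone.

\begin{corollary}\label{cor:exact}
In a monotone location family, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $n$ and some $\eps<\infty$, an $\eps$-differentially
private estimator is unbiased on $\Theta$.
\item[(ii)] $\int_1^\infty\omega^{-2}\ln(1/|\varphi(\omega)|)\,d\omega<\infty$.
\item[(iii)] Whenever $\eps\sqrt n\to\infty$, there is an efficient,
$\eps$-differentially private estimator which is unbiased on $\Theta$ for
all large $n$.
\end{enumerate}
\end{corollary}

We prove part (a) here, and part (b) and the corollary in
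Section~\ref{sec:lower}.

The plan is to build a statistic $F+G$ whose expectation is within $e^{-K}$
of $\theta$ on the exponentially long interval $[-R,R]$. The term $F$ is a
sample-and-aggregate estimator with small corrections, and it has low
sensitivity. The term $G$ can be of order $R$, but it vanishes unless nearly
all the observations are far from $\Theta$. The huge noise that hides $G$
therefore needs to be added, on typical data, only with probability about
$e^{-n\eps}$. This contributes about $R^2e^{-n\eps}$ to the variance, which
explains the exponent $1/2$.

\paragraph{Releasing the Two Terms}
Fix constants $\eta\in(0,1/8]$ and $L\ge1$. We let $\eta\to0$ only at the
end. Put
\[
R=e^{(1/2-2\eta)n\eps},\qquad N(x)=\#\{i:|x_i|>2L\}.
\]
Call a statistic $G$ \emph{remote} if $|G|\le18R$ everywhere and $G(x)=0$
whenever $N(x)<(1-\eta)n$. Algorithm~\ref{alg} uses a private test to decide
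whether to release $G$, in the spirit of propose-test-release~\cite{DL09}.

\begin{algorithm}[h]
\caption{On input $x$, given $F$ of sensitivity $\Delta$ and a remote $G$:}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $Q\in\{0,1\}$, equal to $1$ with probability
\[
\pi(x)=\tfrac12\min\big\{1,\ e^{(1-2\eta)\eps\,(N(x)-(1-\eta)n)}\big\}.
\]
\STATE Independently draw $Y_1\sim\Lap(\Delta/(\eta\eps))$ and
$Y_2\sim\Lap(36R/(\eta\eps))$.
\STATE Output $T^*=F(x)+Y_1+2Q\,(G(x)+Y_2)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:privacy}
$T^*$ is $\eps$-differentially private, and $\E T^*(x)=F(x)+G(x)$ for every
fixed $x$.
\end{lemma}

\begin{proof}
Each of $F+Y_1$ and $G+Y_2$ is $\eta\eps$-differentially private. Let
$\pi\le\pi'$ be the probabilities of $Q=1$ on two neighbors. Then
$\pi'/\pi\le e^{(1-2\eta)\eps}$. Since $\pi\le\frac12\le1-\pi'$, also
\[
\frac{1-\pi}{1-\pi'}=1+\frac{\pi'-\pi}{1-\pi'}\le\frac{\pi'}{\pi}.
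\]
So $Q$ is $(1-2\eta)\eps$-differentially private, and the three parameters
sum to $\eps$. Finally, $\E T^*(x)=F(x)+2\pi(x)G(x)$, and $\pi(x)=\frac12$
whenever $G(x)\neq0$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $\Pr_\theta(|X_1|>2L)\le\eta/4$ on $\Theta$, then uniformly on $\Theta$,
\[
\E_\theta(T^*-F)^2\le2\Delta^2/(\eta\eps)^2+o(1/n).
\]
\end{lemma}

\begin{proof}
The first term is the variance of $Y_1$. As $\eps\le1$, we have
$\E_\theta e^{\eps N}\le\exp(n\eta(e^\eps-1)/4)\le e^{\eta n\eps/2}$. Hence
$\E_\theta\pi(X)\le e^{-(1-7\eta/2)n\eps}$. The second moment of
$2Q(G+Y_2)$ is therefore
\[
O\big(R^2(\eta\eps)^{-2}\big)\cdot\E_\theta\pi(X)
=O\big((\eta\eps)^{-2}e^{-\eta n\eps/2}\big).
\]
This is $o(1/n)$, because $\eps\ge n^{-1/2}$ for large $n$.
\end{proof}

\paragraph{Blocks and Weights}
By Lemma~\ref{lem:pitman}, we can fix a block size $t$ for which
$Z=\hat\theta_t-\theta$ has mean zero and
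$\sqrt{t\E Z^2}\le I^{-1/2}+\eta$. Let $z_1,\dots,z_k$ be the Pitman
estimates on $k=\lfloor n/t\rfloor$ fixed disjoint blocks, set to $0$ where
undefined. Fix $L\ge\max(1,\Lambda)$ with $\Pr(|\xi_1|>L)\le\eta/4$, so that
Lemma~\ref{lem:noise} applies.

We give an observation positive weight only if it is close to most of the
others:
\[
w_i(x)=\Big(1-\frac{\#\{l:|x_l-x_i|>2L\}}{\eta n}\Big)_+ .
\]
Similar weights appear in FriendlyCore~\cite{TCKMS22}. For us it matters
that they are invariant under a common shift of the data. Let
$p=\E w_1(\xi)$.

\begin{lemma}\label{lem:weights}
We have $p\ge1/2$. There is a constant $\sigma$ such that
$\E[w_1(\xi)\,\xi_1^2]/p\le\sigma^2$ for all large $n$.
\end{lemma}

\begin{proof}
Given $|\xi_1|\le L$, the count in $w_1$ has mean at most $\eta n/4$. So
$p\ge\frac34(1-\eta/4)\ge\frac12$.

If $w_1>0$ and $|\xi_1|>y\ge3L$, then at least $n/2$ of the $|\xi_l|$ exceed
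$y-2L$. This event has probability at most $(4\Pr(|\xi_1|>y-2L))^{n/2}$. The
base of this power is at most $1$, and it is $O(y^{-\delta})$. So the
probability is $O(y^{-3})$, uniformly in $n\ge6/\delta$. Integrating against
$2y\,dy$ proves the claim.
\end{proof}

Enlarge $\sigma$ so that also $\E Z^2\le\sigma^2$. Let
$\mu=\E[w_1(\xi)\xi_1]/p$, and let $A$ have the law of $\xi_1-\mu$ under the
measure reweighted by $w_1(\xi)/p$. Then $|\mu|\le\sigma$, $\E A=0$ and
$\E A^2\le\sigma^2$. By symmetry and shift invariance, every bounded
function $v$ satisfies
\begin{equation}\label{eq:shift}
\E_\theta\Big[\frac1{np}\sum_{i=1}^n w_i(X)\,v(X_i-\mu)\Big]=\E v(\theta+A).
\end{equation}

\paragraph{Bias Correction}
Let $r>\max(1,1/\rho_1)$ be a constant, chosen below. Where one would
normally clip the block estimates, we apply
\[
u(y)=r\sin(y/r).
\]
Let $K$ be the largest element of $\mathbb N\cup\{\infty\}$ with
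$S(K)\le R$. Note that $K\ge\lfloor\rho_1R\rfloor$. The next lemma combines
two standard devices: smoothing by a long convolution of uniform laws, as in
the Denjoy--Carleman theorem~\cite[Section~1.3]{Hormander}, and unbiased
estimation by deconvolution (see, for example,~\cite{Stefanski89}).

\begin{lemma}\label{lem:correct}
For all large $n$ there are real functions $s$ and $g$ such that $s(y)=y$ on
$[-R,R]$, $|s|\le8R$, $|g|\le4\sigma^2/r$, and, for every $\theta\in\re$,
\[
\big|\E u(\theta+Z)+\E(s-u)(\theta+A)+\E g(\theta+\xi_1)-s(\theta)\big|
\le e^{-K}.
\]
\end{lemma}

\begin{proof}
Take independent variables $U_j,U'_j$, uniform on $[-1,1]$, and set
\[
V=R\sum_{j=1}^4U'_j+\sum_{j=1}^K\frac e{\rho_j}U_j,\qquad
s(y)=\E\big[(y+V)\mathbf 1\{|y+V|\le8R\}\big].
\]
Since $\E V=0$ and $|V|\le(4+e)R\le7R$, the two claims about $s$ hold.

Let $\hat s(\omega)=\frac1{2\pi}\int s(y)e^{-i\omega y}dy$ and
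$\nu(\omega)=\#\{j\le K:\rho_j\le|\omega|\}$. The characteristic function of
$aU_1$ has modulus at most $\min(1,1/|a\omega|)$. Hence
\[
|\hat s(\omega)|\le11R^2\min(1,|R\omega|^{-4})\,e^{-\nu(\omega)},
\]
and so
\begin{equation}\label{eq:fourier}
\int\omega^2|\hat s(\omega)|\,e^{\nu(\omega)}\,d\omega\le30/R.
\end{equation}

We want $\E g(\theta+\xi_1)$ to be close to
$D(\theta)=s(\theta)-\E(s-u)(\theta+A)-\E u(\theta+Z)$. Write $\varphi_A$
and $\varphi_Z$ for the characteristic functions of $A$ and $Z$, and let
$\kappa=r(\varphi_A(1/r)-\varphi_Z(1/r))$. Fourier inversion gives
\[
D(\theta)=\int\hat s(\omega)(1-\varphi_A(\omega))e^{i\omega\theta}d\omega
+\operatorname{Im}(\kappa e^{i\theta/r}).
\]
Both $A$ and $Z$ are centered with variance at most $\sigma^2$. Therefore
$|1-\varphi_A(\omega)|\le\sigma^2\omega^2/2$ and $|\kappa|\le\sigma^2/r$.
With the convention $\rho_\infty=\infty$, define
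\[
g(y)=\int_{|\omega|<\rho_K}
\frac{\hat s(\omega)(1-\varphi_A(\omega))}{\varphi(\omega)}e^{i\omega y}d\omega
+\operatorname{Im}\frac{\kappa e^{iy/r}}{\varphi(1/r)} .
\]
This function is real, by conjugate symmetry.

If $|\omega|<\rho_K$, then $\nu(\omega)<K$. (When $K=\infty$, this holds
because $S(\infty)<\infty$ forces $\rho_j\to\infty$.) It follows that
$|\omega|<\rho_{\nu(\omega)+1}$, and so
$|\varphi(\omega)|>e^{-\nu(\omega)-1}$. Also $|\varphi(1/r)|>1/e$. By
\eqref{eq:fourier}, $|g|\le15e\sigma^2/R+e\sigma^2/r$, which is at most
$4\sigma^2/r$ for large $n$.

Taking the expectation of $g(\theta+\xi_1)$ cancels both denominators. The
result differs from $D(\theta)$ only by the integral over
$|\omega|\ge\rho_K$, where $\nu(\omega)=K$. By \eqref{eq:fourier}, that
integral has modulus at most $15\sigma^2e^{-K}/R$, which is at most $e^{-K}$
for large $n$.
\end{proof}

We can now specify the estimator. Let $v=s-u$. Run Algorithm~\ref{alg} with
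$F=M+H$ and $\Delta=3r/k$, where
\begin{align*}
M(x)&=\frac1k\sum_{j=1}^ku(z_j),\\
H(x)&=\frac1{np}\sum_{i:\,|x_i|\le4L}w_i(x)\,v(x_i-\mu)
      +\frac1n\sum_{i=1}^ng(x_i),\\
G(x)&=\frac1{np}\sum_{i:\,|x_i|>4L}w_i(x)\,v(x_i-\mu).
\end{align*}

\begin{lemma}\label{lem:efficiency}
If the constant $r$ is large enough, then for all large $n$ this estimator
is $\eps$-differentially private and satisfies
\[
b(T^*)\le e^{-K},\qquad
\sup_{\theta\in\Theta}\sqrt{nJ_{T^*}(\theta)}\le I^{-1/2}+3\eta.
\]
\end{lemma}

\begin{proof}
First we check that $G$ is remote. We have $|G|\le2(8R+r)\le18R$ for large
$n$. If $G(x)\ne0$, then some $x_i$ with $|x_i|>4L$ has positive weight. More
than $(1-\eta)n$ observations lie within $2L$ of it, and each of them is
counted by $N(x)$.

Next we bound the sensitivity of $F$. If $|x_i|\le4L$, then
$|x_i-\mu|\le4L+\sigma\le R$. On $[-R,R]$ we have $v(y)=y-r\sin(y/r)$, so
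\[
|v(x_i-\mu)|\le\tau:=(4L+\sigma)^3/(6r^2).
\]
Replacing one observation changes its own term in the first sum of $H$ by at
most $2\tau$. It changes every other weight by at most $1/(\eta n)$. So $H$
has sensitivity $(6\tau/\eta+8\sigma^2/r)/n$. Choose $r$ to make this at most
$\eta/n$. Then $F$ has sensitivity $2r/k+\eta/n\le\Delta$, and
Lemma~\ref{lem:privacy} gives privacy.

By Lemma~\ref{lem:privacy} and \eqref{eq:shift},
\[
\E_\theta T^*=\E u(\theta+Z)+\E v(\theta+A)+\E g(\theta+\xi_1).
\]
Since $s(\theta)=\theta$ on $\Theta$, Lemma~\ref{lem:correct} gives
$b(T^*)\le e^{-K}$. This is $o(n^{-1/2})$, because
$K\ge\lfloor\rho_1R\rfloor$.

Finally, $u$ is $1$-Lipschitz, so $\Var_\theta M\le\E Z^2/k$. The
Efron--Stein inequality gives $\Var_\theta H\le\eta^2/n$. Since
$\Delta=O(1/n)$ and $n\eps^2\to\infty$, Lemma~\ref{lem:noise} gives
$\E_\theta(T^*-F)^2=o(1/n)$. By the triangle inequality in $L^2$,
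\[
\sqrt{nJ_{T^*}(\theta)}\le\sqrt{t\E Z^2}+\eta+o(1)\le I^{-1/2}+2\eta+o(1),
\]
uniformly on $\Theta$.
\end{proof}

For each fixed $\eta$, Lemma~\ref{lem:efficiency} holds from some sample
size onward. Letting $\eta=\eta_n$ tend to $0$ slowly enough proves
Theorem~\ref{thm:main}(a).

\section{A Matching Lower Bound}\label{sec:lower}

We use privacy only through the following observation. Boundedness of the
mean is also the starting point of~\cite{KMRSSU23}.

\begin{lemma}\label{lem:bounded}
Let $T$ be $\eps$-differentially private, with $\E_\theta|T|<\infty$ for
some $\theta$. Then $h(x)=\E T(x)$ is a bounded function of $x$, and
$|h|\le e^{n\eps/2}(\E_\theta T^2)^{1/2}$.
\end{lemma}

\begin{proof}
Any two data sets $x,x'$ are joined by $n$ replacements. Hence
$\E|T(x)|^a\le e^{n\eps}\E|T(x')|^a$ for $a=1,2$. Average over $x'$ drawn
from the model, and apply Jensen's inequality.
\end{proof}

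Thus $\E_\theta T$ must move away from $\theta$ within a distance of order
$e^{n\eps/2}$. We show that a very small bias on $\Theta$ prevents this. The
argument is a quantitative form of quasi-analyticity. Deriving that property
from approximation by band-limited functions goes back to Beurling;
see~\cite{Koosis}.

\begin{lemma}\label{lem:approx}
Let the family be monotone, and let $c=\delta/16$. There are a constant
$C_0$ and smooth real functions $f_j$ such that, for all $j\ge1$ and
$d\ge0$,
\[
\|f-f_j\|_1\le C_0e^{-2cj},\qquad
\|f_j^{(d)}\|_1\le(2\rho_j)^d\|f_j\|_1 .
\]
\end{lemma}

\begin{proof}
Fix a real, even Schwartz function $\psi$ such that
$\int\psi(y)e^{i\omega y}dy$ lies in $[0,1]$, equals $1$ for $|\omega|\le1$,
and vanishes for $|\omega|\ge2$. Let $f_j$ be the convolution of $f$ with
$\rho_j\psi(\rho_j\,\cdot)$. Its Fourier transform is supported in
$[-2\rho_j,2\rho_j]$, so the second claim is Bernstein's inequality in $L^1$.

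We have $|\varphi(\omega)|\le\|f'\|_1/|\omega|\le\sqrt I/|\omega|$, so
$|\varphi|^{3/2}$ is integrable. By Plancherel's theorem and monotonicity,
\[
\|f-f_j\|_2^2\le\int_{|\omega|\ge\rho_j}|\varphi|^2
\le e^{-j/2}\int|\varphi|^{3/2}.
\]
Since $\rho_j\ge\rho_1$, the moments $\int|y|^\delta|f_j(y)|dy$ are bounded
uniformly in $j$. Apply Cauchy--Schwarz on $[-a,a]$ and the moment bounds
outside it. This gives $\|f-f_j\|_1=O(\sqrt a\,e^{-j/4}+a^{-\delta})$. Now
take $a=e^{j/4}$.
\end{proof}

\begin{lemma}\label{lem:propagate}
Let the family be monotone, let $B\ge\max(2,\Lambda)$, and let
$h:\re^n\to[-B,B]$ be measurable. If $|\E_\theta h-\theta|\le e^{-K}$ on
$\Theta$, then $S(K)\le CnB\ln^2(nB)$, where $C$ depends only on $f$ and
$\Lambda$.
\end{lemma}

\begin{proof}
It suffices to treat finite $K$. Choose an integer $q=O(\ln(nB))$ with
\[
2C_0nB\le e^{cq},\qquad 8eB/\Lambda\le e^{cq/2},\qquad 3+2B\le e^{q/2}.
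\]
In particular, $cq\ge2$. For all real $\theta$, define
\[
\beta(\theta)=\E_\theta h-\theta,\qquad
\beta_j(\theta)=\int h(x)\prod_{l=1}^nf_j(x_l-\theta)\,dx-\theta .
\]
For $j\ge q$, Lemma~\ref{lem:approx} gives $n\|f-f_j\|_1\le e^{-cj}/(2B)$.
Hence $(1+\|f-f_j\|_1)^n\le1+e^{-cj}/B\le2$. Expanding the product in the
first case, and using the Leibniz rule in the second, we obtain
\begin{equation}\label{eq:smooth}
|\beta-\beta_j|\le e^{-cj},\qquad
|\beta_j^{(d)}|\le2B(2n\rho_j)^d\quad(d\ge2)
\end{equation}
on the whole real line.

\emph{One step.} Let $i\ge2$, $j=q^i$, $d=q^{i-1}$, and
\[
\lambda_i=\min\{2B,\ d/(4e^2n\rho_j)\}.
\]
We claim that if $|\beta|\le e^{-cj}$ on $[0,a]$ for some $a\ge\Lambda$, then
$|\beta|\le e^{-cd}$ on $[0,a+\lambda_i]$.

Put $\ell=\min(\Lambda,\lambda_i)$, and interpolate $\beta_j$ at the $d$
nodes $a-l\ell/d$, for $0\le l<d$. At these nodes $|\beta_j|\le2e^{-cj}$. A
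point $y\in[a,a+\lambda_i]$ is within $2\lambda_i$ of every node. So the
absolute values of the Lagrange basis polynomials at $y$ sum to at most
\[
\sum_{l=0}^{d-1}\frac{(2\lambda_id/\ell)^{d-1}}{l!\,(d-1-l)!}
=\Big(\frac{4\lambda_i}{\ell}\Big)^{d-1}\frac{d^d}{d!}
\le\Big(\frac{8eB}{\Lambda}\Big)^d\le e^{cj/2}.
\]
By \eqref{eq:smooth}, the interpolation remainder is at most
\[
2B(2n\rho_j)^d\frac{(2\lambda_i)^d}{d!}
\le2B\Big(\frac{4en\rho_j\lambda_i}{d}\Big)^d\le2Be^{-d}.
\]
Since $cj/2\ge d\ge q$, we conclude that
\[
|\beta(y)|\le e^{-cj}+2e^{-cj/2}+2Be^{-d}\le(3+2B)e^{-d}\le e^{-d/2}\le e^{-cd}.
\]
This proves the claim.

\emph{Iteration.} If $K<q^2$, then $S(K)\le q^2/\rho_1$ and we are done.
Otherwise, choose $m\ge2$ with $q^m\le K<q^{m+1}$. Start from $[0,\Lambda]$
and apply the claim for $i=m,m-1,\dots,2$. This shows that $|\beta|\le1$ on
$[0,\sum_{i=2}^m\lambda_i]$. But $|\beta(2B)|\ge B>1$, so
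$\sum_{i=2}^m\lambda_i<2B$. In particular, no $\lambda_i$ equals $2B$, and
therefore $\sum_{i=2}^mq^{i-1}/\rho_{q^i}<8e^2nB$. Grouping the terms of
$S(K)$ between successive powers of $q$ gives
\[
S(K)\le\frac{q^2}{\rho_1}+\sum_{i=2}^m\frac{q^{i+1}}{\rho_{q^i}}
\le q^2\Big(\frac1{\rho_1}+8e^2nB\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $J_T(\theta)\le1$, then $(\E_\theta T^2)^{1/2}\le1+\Lambda$. By
Lemma~\ref{lem:bounded}, we may apply Lemma~\ref{lem:propagate} with
$B=(2+\Lambda)e^{n\eps/2}$. For this choice, $\ln(nB)=O(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By \eqref{eq:logint}, condition (ii) says that $S(\infty)<\infty$. Given (i),
the function $h$ of Lemma~\ref{lem:bounded} is bounded and unbiased, so
Lemma~\ref{lem:propagate} with $K=\infty$ gives (ii). Given (ii), apply
Theorem~\ref{thm:main}(a) with $K=\infty$ and privacy parameter
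$\min(\eps,1)$ to get (iii). Clearly (iii) implies (i).
\end{proof}

\section{Exponential Families}

Algorithm~\ref{alg} also applies to means of exponential families, with
sufficiency taking the place of shift invariance. Consider a natural
exponential family on $[0,\infty)$ or on $\{0,1,2,\dots\}$ whose density or
mass function is log-concave. Parametrize it by its mean $\theta$, and let
$\Theta=[\theta_0,\theta_1]$ lie in the interior of the range of means. The
MLE $\bar X$ is unbiased and has variance $1/(nI(\theta))$.

\begin{theorem}\label{thm:exp}
Let $\eps\le1$ satisfy $\eps\sqrt n/\ln n\to\infty$.
\begin{enumerate}
\item[(a)] Some efficient, $\eps$-differentially private estimator has
$b(T^*)\le\exp(-e^{(1/2-o(1))n\eps})$.
\item[(b)] Suppose that $\Pr_{\theta_0}(X_1\ge y)\ge\exp(-y^{1+o(1)})$ as
$y\to\infty$. Then every $\eps$-differentially private $T$ with
$J_T(\theta)\le1$ for some $\theta\in\Theta$ has
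$b(T)\ge\exp(-e^{(1/2+o(1))n\eps})$.
\end{enumerate}
\end{theorem}

The tail condition holds for the Poisson, geometric and exponential laws.
This gives the first row of the table.

\begin{proof}
(a) Let $W\ge0$ be log-concave with mean $a>0$. Let $W'$ be exponential (or
geometric, in the discrete case) with the same mean. The ratio of their
densities is log-concave, so the set where it exceeds $1$ is an interval. The
cut criterion~\cite{KN63} then gives $\E\psi(W)\le\E\psi(W')$ for all convex
$\psi$. Taking $\psi(w)=(w-y)_+$ and $\psi(w)=(4L-w)_+/(2L)$, with $y\ge0$
and $L\ge1$, we get
\begin{equation}\label{eq:lc}
\E(W-y)_+\le(a+1)e^{-y/(a+1)},\qquad \Pr(W\le2L)\le10L/a .
\end{equation}
Conditionally on $\bar X=a$, the law of the sample does not depend on
$\theta$. Under this law $X_1$ has mean $a$. It is also log-concave, because
convolutions and products preserve log-concavity. So \eqref{eq:lc} applies
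to it.

Fix $\eta\in(0,1/8]$, choose $L\ge1$ satisfying the hypothesis of
Lemma~\ref{lem:noise}, and define $R$ and $N$ as before. Put $a_0=20L/\eta$
and $r=2(a_0+1)\ln n$. Define
\begin{align*}
M(x)&=\frac1n\sum_{i=1}^n\min(x_i,r),\\
D(a)&=\min(a,R)-\E[M\mid\bar X=a],\\
p(a)&=\Pr(N\ge(1-\eta)n\mid\bar X=a).
\end{align*}
Where the conditional law is undefined, take $D=0$ and $p=1$. For large $n$
we have $|D|\le R$ everywhere, and \eqref{eq:lc} gives $0\le D(a)\le1/n$ for
$a\le a_0$. For $a>a_0$, it gives $\E[n-N\mid\bar X=a]\le\eta n/2$. Markov's
inequality then yields $p(a)\ge1/2$. Run Algorithm~\ref{alg} with
\begin{align*}
F(x)&=M(x)+D(\bar x)\mathbf 1\{\bar x\le a_0\},\\
G(x)&=\frac{D(\bar x)}{p(\bar x)}
\mathbf 1\{\bar x>a_0,\ N(x)\ge(1-\eta)n\}.
\end{align*}
Here $G$ is remote and $F$ has sensitivity $\Delta=(r+1)/n$, so $T^*$ is
private. By construction, $\E[T^*\mid\bar X]=\min(\bar X,R)$. By Jensen's
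inequality and \eqref{eq:lc},
\[
b(T^*)\le\sup_{\theta\in\Theta}\E_\theta(X_1-R)_+
\le(\theta_1+1)e^{-R/(\theta_1+1)}.
\]
Moreover, $\Var_\theta M\le\Var_\theta\bar X$ and $|F-M|\le1/n$, while
Lemma~\ref{lem:noise} gives $\E_\theta(T^*-F)^2=o(1/n)$. So $T^*$ is
efficient. Letting $\eta\to0$ slowly proves (a).

(b) By Lemma~\ref{lem:bounded}, the function $h(x)=\E T(x)$ is bounded by
$B=(1+\theta_1)e^{n\eps/2}$. The laws with $\theta\in\Theta$ are the tilts of
$f(\cdot;\theta_0)$ by $e^{zx}$, for $z$ in some interval $[0,\gamma]$. Write
$C=\E_{\theta_0}e^{\gamma X_1}$. Since $\bar X$ is unbiased,
\[
\big|\E_{\theta_0}\big[(\bar X-h(X))\,e^{nz\bar X}\big]\big|\le C^n\,b(T)
\qquad(0\le z\le\gamma).
\]
Take the $d$-th finite difference in $z$, with step $\gamma/d$. With
$\chi(a)=e^{n\gamma a/d}-1$, this gives
\[
\E_{\theta_0}\big[(\bar X-h(X))\,\chi(\bar X)^d\big]\le2^dC^n\,b(T).
\]
The integrand is always at least $-B\chi(B)^d$. When $\bar X\ge2B$ it is at
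least $2^dB\chi(B)^d$, because $\chi(2B)\ge2\chi(B)$. Choose
\[
d=\big\lceil1+n\log_2(1/\Pr\nolimits_{\theta_0}(X_1\ge2B))\big\rceil,
\]
so that $2^d\Pr_{\theta_0}(\bar X\ge2B)\ge2$. The expectation is then at
least $B\chi(B)^d\ge(\gamma/d)^d$. Hence $b(T)\ge C^{-n}(\gamma/(2d))^d$. The
tail condition gives $d\le e^{(1/2+o(1))n\eps}$, which proves (b).
\end{proof}

\end{document}
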